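\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bKS}{\beta_{\mathsf{KS}}}
\newcommand{\tr}[1]{\langle #1\rangle}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arctanh}{arctanh}

\title{Zeros and Algorithms near Criticality: The Antiferromagnetic Ising Model on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

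\begin{abstract}
For every $\gamma>0$, we give a deterministic polynomial-time algorithm that approximates the partition function of the antiferromagnetic Ising model on a random $d$-regular graph, to any inverse-polynomial relative error, for all $\beta\le\bKS-n^{-1/3+\gamma}$. Here $\bKS$ is the Kesten--Stigum threshold. Earlier algorithms need a constant gap below $\bKS$, and the deterministic ones have an exponent that depends on the gap and on $d$. Our exponent depends only on $\gamma$ and the accuracy. We also locate the onset of Fisher zeros to within $n^{-1/3+\gamma}$: with high probability, an explicit macroscopic region that comes this close to $\bKS$ is zero-free, and there is a zero this close to $\bKS$. The algorithm evaluates a sum of non-backtracking determinants that is exact on graphs of bounded excess.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
The \emph{antiferromagnetic Ising model} on an $n$-vertex graph $G=(V,E)$ weights each bipartition of $V$ exponentially in the size of its cut. At inverse temperature $\beta\ge0$, its \emph{partition function} is
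\[
 Z_G(\beta)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\beta\sum_{uv\in E}\frac{1-\sigma_u\sigma_v}{2}\Big).
\]
The \emph{approximate counting problem} asks for an $\varepsilon$-approximation of $Z_G(\beta)$, meaning a number $\widehat Z$ with $e^{-\varepsilon}\le\widehat Z/Z_G(\beta)\le e^{\varepsilon}$. We study it when $G$ is a uniformly random $d$-regular graph and $d\ge3$ is fixed. The model then has a replica symmetry breaking transition \cite{CLMS22} at the \emph{Kesten--Stigum threshold}
\[
 \bKS=2\arctanh r,\qquad r=\frac1{\sqrt{d-1}}.
\]

Bencs, Huang, Lee, Liu and Regts \cite{BHLLR}, and independently Chen, Wang and Zhang \cite{CWZ}, solved the problem for $\beta\le\bKS-\delta$ with $\delta>0$ fixed. They showed that $Z_G$ is, with high probability, zero-free in a strip of some width $\eta(d,\delta)>0$ around $[0,\bKS-\delta]$. Barvinok's method \cite{Bar16,PR17} then gives a deterministic algorithm with running time $(n/\varepsilon)^{C(d,\delta)}$.

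What happens as $\delta\to0$? At distance $\delta$ from the threshold, cycles of length about $1/\delta$ affect $Z_G$ by a constant factor. Barvinok's method reaches these cycles by enumerating subgraphs, at a cost exponential in $1/\delta$. We show that this cost can be avoided, even when $1/\delta$ is a power of $n$.

\subsection{Main Results}
In both theorems, $d\ge3$ and $0<\gamma<1/3$ are fixed, $G$ is a uniformly random $d$-regular graph on $n$ vertices, and the gap $\delta=\delta(n)$ is any number with $n^{-1/3+\gamma}\le\delta<1$.

\begin{theorem}[Algorithms]\label{thm:alg}
Fix $A\ge1$. There are deterministic algorithms with the following guarantees, which hold with probability $1-O(\log^6n/(n\delta^3))$ over $G$, simultaneously for all $0\le\beta\le\bKS-\delta$.
\begin{enumerate}
\item[(a)] The first outputs an $n^{-A}$-approximation of $Z_G(\beta)$ in time $O_{d,\gamma,A}(n^{CA/\gamma})$, where $C$ is an absolute constant.
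\item[(b)] The second outputs an $\varepsilon$-approximation, for any $0<\varepsilon<1$, in time $(n/\varepsilon)^{O_d(1/\delta)}$.
\end{enumerate}
\end{theorem}

Part (a) is the main result. It extends polynomial-time counting from a constant gap to the gap $n^{-1/3+\gamma}$. It is new for fixed $\beta<\bKS$ as well: taking $\gamma=1/4$ gives a deterministic algorithm whose exponent depends on neither $\beta$ nor $d$. Part (b) recovers the algorithmic theorem of \cite{BHLLR}, with an explicit dependence on the gap.

The zeros are easiest to describe in the variable $\theta=-\tanh(\beta/2)$, in which the threshold is $\theta=-r$. We have
\begin{equation}\label{eq:P}
 Z_G(\beta)=2^n\Big(\frac{1+e^\beta}{2}\Big)^{|E|}P_G(\theta),\qquad
 P_G(\theta)=\E_\sigma\prod_{uv\in E}(1+\theta\sigma_u\sigma_v)=\sum_{F\subseteq E\text{ even}}\theta^{|F|}.
\end{equation}
Here $\sigma$ is uniform, and $F$ is even if all its degrees are even. Let $\Omega\subset\mathbb C$ be the open disk with diameter $(-r,\,r^3/10)$.

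\begin{theorem}[Zeros]\label{thm:zeros}
\leavevmode
\begin{enumerate}
\item[(a)] With probability $1-O(\log^6n/(n\delta^3))$, the polynomial $P_G$ has no zero $\theta\in\Omega$ with $\dist(\theta,\partial\Omega)\ge\delta$.
\item[(b)] With probability $1-o(1)$, the function $Z_G$ has a complex zero $\beta$ with $|\beta-\bKS|\le n^{-1/3+\gamma}$.
\end{enumerate}
\end{theorem}

Part (a) implies the existence of the zero-free strips of \cite{BHLLR}. Unlike those strips, its region does not narrow as $\delta\to0$.

\begin{remark}[The exponent $1/3$]
Up to logarithms, $n^{-1/3}$ is the width of the critical window of the Sherrington--Kirkpatrick model \cite{DH,CLSX}. Our expansion parameter is essentially $1/(n\delta^3)$, so the method stops at the same scale. Polynomial-time counting at $\bKS$ itself is left open.
\end{remark}

\begin{remark}[Accuracy and certifiability]
The exponent in Theorem~\ref{thm:alg} is independent of the gap only for inverse-polynomial accuracy. For smaller errors we have only part (b). As in \cite{BHLLR}, the algorithms do not certify that the input graph is one on which they succeed.
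\end{remark}

\subsection{Prior Work}
\paragraph{Counting and Sampling on Random Graphs}
The results of \cite{CWZ} also cover the hardcore and Potts models, and that paper observes that a fixed zero-free region cannot cross the threshold. Theorem~\ref{thm:zeros}(b) is a quantitative form of this observation. Li, Shao, Shi and Yang \cite{LSSY} treat Erd\H{o}s--R\'enyi graphs. Galanis, \v{S}tefankovi\v{c} and Zhang \cite{GSZ} sample from our model in time $n^2(\log n)^{O(1)}$ for each fixed $\beta<\bKS$, and sampling gives a randomized route to counting. All these works keep the temperature at a fixed distance from the threshold. For the Sherrington--Kirkpatrick model at fixed high temperature, the quasipolynomial algorithm of \cite{BHLLR1} was improved to polynomial time in \cite{HLMM,SZ}. Like \cite{HLMM}, we approximate the even-subgraph sum itself, without taking its logarithm.

\paragraph{Loop Corrections}
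Fabian and Loick \cite{FL21} showed that short cycles determine the limiting fluctuations of $Z_G(\beta)$ for fixed $\beta<\bKS$. Mori and Tanaka \cite{MT} proposed the square root of the edge zeta function as a correction to the Bethe approximation. Physicists have developed non-rigorous expansions around that approximation \cite{MR,LMPRR,AALPRR}. In particular, diagrams whose edges stand for non-backtracking walks appear in \cite{AALPRR}. Our expansion is of this kind. What we add is a version that can be evaluated on a given graph, with a proved error bound near the threshold.

\paragraph{Moment Methods}
Expanding in $1/n$ according to the excess of a subgraph is central to Friedman's trace method \cite{Fri08}, which also identified the obstruction caused by rare dense subgraphs, called tangles. Using the coefficients of a determinant in place of long traces is an idea of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22}. Cancelling the contribution of cycles by a reweighting factor is taken from \cite{BHLLR1,BHLLR}. Our second moment bound combines the Gaussian integral representation of the configuration model (see, e.g., \cite{BCP94}) with hypercontractivity \cite{Bon70}. The link between such moments and induced matrix norms appears in \cite{GSV15}.

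\section{Technical Overview}
\subsection{Determinants and Excess}
Let $\Delta_G(\theta)=\det(I-\theta B)$, where $B$ is the non-backtracking matrix of $G$. An isolated $k$-cycle contributes the factor $1+\theta^k$ to $P_G$ and the factor $(1-\theta^k)^2$ to $\Delta_G$. Hence
\[
 P_G(\theta)^2=\Delta_G(\theta^2)/\Delta_G(\theta)
\]
whenever each component of $G$ has at most one cycle. We correct this formula until it is exact on all graphs of excess less than a constant $K$, where the excess is roughly the number of edges minus the number of vertices. Each correction chooses at most $2K$ branch vertices and joins them by non-backtracking walks. Linear algebra sums over these walks, so their length is not a computational obstacle.

The error then involves only subgraphs of excess $\chi\ge K$. We will work with power series up to a degree $D$ slightly larger than $1/\delta$. Apart from its isolated cycles, a subgraph of excess $\chi$ consists of at most $3\chi$ paths. In the second moment it costs $n^{-\chi}$, and summing over the length of each path gains at most $D$. This leads to the error bound $(D^3/n)^K$. Three difficulties must be handled.

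\paragraph{Tangles} Sums over long walks have very large moments, because of rare dense subgraphs. We multiply the sums by determinants, which turns them into cofactors. A cofactor has bounded degree in each edge weight.

\paragraph{Cancellation} A path whose edges are used once contributes $\sum_l((d-1)\theta)^l$, which diverges when $|\theta|>1/(d-1)$. Its analytic continuation is bounded on $\Omega$. We therefore expand in a conformal coordinate for $\Omega$, as in Barvinok's method.

\paragraph{Reweighting} We use a number of determinants that grows with $K$, and their fluctuations would outweigh the gain $(D^3/n)^K$. In the analysis we cancel these fluctuations with a sum over disjoint cycles. The algorithm never computes that sum.

\subsection{Preliminaries}
\paragraph{The Configuration Model}
Put $N=dn$, which is even. From now on $G$ is the multigraph given by a uniform perfect matching of $N$ half-edges, $d$ at each vertex. It is simple with probability bounded below, and is then uniform \cite{Bol01}. So it suffices to prove all failure bounds in this model.

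\paragraph{A Conformal Coordinate}
Let $\kappa=(10d-11)/(10d-9)$, and define
\begin{equation}\label{eq:phi}
 \phi(z)=-\frac{r(1-\kappa)z}{1-\kappa z},\qquad\text{so that}\qquad 1+\frac{\phi(z)}r=\frac{1-z}{1-\kappa z}.
\end{equation}
This real M\"obius map is analytic near the closed unit disk, and sends $1,0,-1$ to $-r,0,r^3/10$. It therefore maps the unit disk onto $\Omega$. The Schwarz lemma gives $|\phi(z)|\le r|z|$ there. We write
\[
 Y(z)=P_G(\phi(z))=\sum_{j\ge0}y_jz^j .
\]

\paragraph{Excess and Kernels}
A \emph{graph} is a finite multigraph of maximum degree at most $d$. Each edge has two half-edges $h,\bar h$, and a loop adds two to the degree. The \emph{excess} $\exc(H)$ is the maximum of $|E(H')|-|V(H')|$ over subgraphs $H'\subseteq H$, including the empty one. A \emph{kernel} is a possibly empty graph in which all degrees are at least three.

Every graph reduces to a kernel by the following operations, none of which changes the excess: delete an isolated vertex; delete a pendant edge; suppress a degree-two vertex that lies on two distinct edges; delete a vertex whose only edge is a loop. The identity $|E|-|V|=\frac12\sum_v(\deg v-2)$ shows that a kernel $J$ of excess $\chi$ satisfies
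\begin{equation}\label{eq:kernel}
 |E(J)|-|V(J)|=\chi,\qquad |V(J)|\le2\chi,\qquad |E(J)|\le3\chi .
\end{equation}
It also shows that deleting any edge of a kernel lowers the excess.

A \emph{skeleton} $S$ in $H$ is a set of disjoint pairs of half-edges of $H$ which covers, at each vertex, either none or at least three half-edges. The pairs need not be edges of $H$. Let $U(S)$ be the set of vertices that $S$ meets. Regarding the pairs as edges gives a kernel $J(S)$ on $U(S)$, and we set $\exc(S)=\exc(J(S))$.

\paragraph{Admissible Invariants}
For a power series $f=\sum_mc_mx^m$ in several variables, let $\|f\|_r=\sum_m|c_m|r^{|m|}$, where $|m|$ is the total degree. This norm is submultiplicative. We write $[x^m]f=c_m$, and $x^F=\prod_{e\in F}x_e$ for an edge set $F$.

\begin{definition}\label{def:adm}
Let $\ell\in\R[[x]]$ satisfy $\ell(0)=1$ and $\|\ell\|_r<\infty$. An \emph{admissible invariant with loop factor $\ell$} assigns to each graph $H$ a series $f_H\in\R[[x_e:e\in E(H)]]$. The assignment respects isomorphisms, ignores isolated vertices, and has the following properties.
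\begin{enumerate}
\item[(A1)] Setting $x_e=0$ in $f_H$ gives $f_{H-e}$. If $e$ is pendant, then $x_e$ does not occur in $f_H$.
\item[(A2)] If suppressing a vertex merges $e,e'$ into an edge $e''$ of $H'$, then $f_H$ is $f_{H'}$ evaluated at $x_{e''}=x_ex_{e'}$.
\item[(A3)] Adding a new vertex with a single loop $e$ multiplies $f_H$ by $\ell(x_e)$.
\item[(A4)] There is a constant $C$ with $\|f_H\|_r\le C^{|E(H)|+1}$ for all $H$.
\end{enumerate}
We say that $f$ has \emph{order at least $k$} if $f_H=0$ whenever $\exc(H)<k$.
\end{definition}

An admissible invariant is determined by its loop factor and its values on kernels. Products of admissible invariants are admissible, and their loop factors multiply. Linear combinations of invariants with the same loop factor are admissible. We use three examples, each equal to $1$ on the empty graph.

\begin{itemize}
\item The even-subgraph polynomial $P_H=\sum_{F\text{ even}}x^F$ has loop factor $1+x$.
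\item For any $\ell$ as above, the \emph{cycle gas} $\Lambda^\ell_H=\sum_{\mathcal C}\prod_{c\in\mathcal C}(\ell(x^c)-1)$ has loop factor $\ell$. The sum is over collections $\mathcal C$ of vertex-disjoint cycles, of which there are at most $2^{|E(H)|}$.
\item Say that $h'$ \emph{follows} $h$ if $h'\ne\bar h$ and $h'$ lies at the same vertex as $\bar h$. A \emph{walk} is a sequence $h_1,\dots,h_l$ in which each half-edge follows the previous one. Its weight is the product of the variables of the $l$ edges traversed. Let $B_H(h,h')$ be the variable of the edge containing $h$ if $h'$ follows $h$, and $0$ otherwise. Put $\Delta_H=\det(I-B_H)$. The Euler product \cite{ST96} expresses $\Delta_H$ as the product of $1-\text{weight}$ over primitive closed walks, taken up to rotation. This gives (A1)--(A3), with loop factor $(1-x)^2$. The norms in each row of $I-B_H$ sum to at most $d$. So every minor has norm at most $d^{2|E(H)|}$, which gives (A4).
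\end{itemize}
A superscript $(m)$ means that each $x_e$ is replaced by $x_e^m$. Thus $\Delta^{(2)}$ is admissible with loop factor $(1-x^2)^2$. We write $f_G(\theta)$ for $f_G$ with all variables set to $\theta$.

\subsection{Proof of Theorems~\ref{thm:alg} and \ref{thm:zeros}(a)}
Both follow from the next statement. Let $t=t(n)\le1/2$ satisfy $1/t=O(n^{1/3-\gamma})$, and set
\begin{equation}\label{eq:D}
 D=\lceil t^{-1}\log^2n\rceil,\qquad\text{so that}\qquad D^3/n\le n^{-2\gamma}\quad\text{for large }n .
\end{equation}

\begin{theorem}\label{thm:main}
Fix an integer $K\ge1$. From $G$ one can compute a real polynomial $W$ of degree at most $D$ in time $O_{d,K}(n^{3K+C_0})$, with $C_0$ absolute, such that the following holds. With probability $1-O(D^3/n)$, we have $\sum_jy_j^2\le n^3$ and
\[
 n^{-2}\le|Y(z)|\le n^2,\qquad |W(z)-Y(z)^2|\le n^{5-\gamma K}\qquad\text{for all }|z|\le1-t .
\]
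\end{theorem}

The map $\phi$ is Lipschitz on the closed unit disk. So there is $c=c(d)\in(0,1/2]$ such that every $\theta$ in Theorem~\ref{thm:zeros}(a) equals $\phi(z)$ with $|z|\le1-c\delta$, and every $\beta\in[0,\bKS-\delta]$ corresponds to a real $z\in[0,1-c\delta]$. Take $t=c\delta$. Then $D^3/n=O(\log^6n/(n\delta^3))$, and the lower bound on $|Y|$ proves Theorem~\ref{thm:zeros}(a).

For Theorem~\ref{thm:alg}(a), take $K=\lceil(A+10)/\gamma\rceil$. Then $|W(z)/Y(z)^2-1|\le n^{-A-1}$. By \eqref{eq:P}, $Y(z)>0$ for real $z\in[0,1]$. We output $2^n((1+e^\beta)/2)^{N/2}\sqrt{|W(z)|}$. The coefficients of $W$ will lie in $\mathbb Q(r)$ and have $n^{O(1)}$ bits, so it suffices to carry out this last evaluation with polynomially many bits of precision.

For Theorem~\ref{thm:alg}(b), truncate $Y$ at degree $D'=\lceil t^{-1}\log(n^5/\varepsilon)\rceil$. The relative error is at most $n^{7/2}e^{-tD'}/t\le\varepsilon/4$. The polynomial $P_G$ is multiplicative over components, and its $j$th coefficient counts subgraphs on at most $j$ vertices. Hence the algorithm of Patel and Regts \cite[Section 3]{PR17} computes its coefficients up to degree $D'$ in time $n^{O(1)}e^{O_d(D')}$. These determine $y_0,\dots,y_{D'}$. \qed

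\section{Reduction from Approximation to Moment Bounds}\label{sec:reduction}
This section derives Theorem~\ref{thm:main} from three inputs, which are proved in Sections~\ref{sec:expansion} and~\ref{sec:moments}.

\paragraph{Asymptotic conventions}
We keep $t,D$ as in \eqref{eq:D} and take $n$ large. Constants may depend on $d$, $\gamma$, the integers $K,k$, and the invariants under discussion. They do not depend on $n$ or on the skeletons being summed over. The constant $C$ may change from line to line.

\paragraph{Truncated series}
Let $\mathcal B=\R[z]/(z^{D+1})$, with the submultiplicative norm $\|\sum_{j\le D}a_jz^j\|=\sum_j|a_j|$. We identify its elements with polynomials of degree at most $D$. For an invariant $f$, let $\tr f\in\mathcal B$ be the truncation of the formal series $f_G(\phi(z))$. The map $f\mapsto\tr f$ respects sums and products.

If two series have coefficients of $\ell^2$-norm $n^{O(1)}$, then each coefficient of their product is at most $n^{O(1)}$. The terms of degree greater than $D$ in the product therefore contribute at most
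\begin{equation}\label{eq:tail}
 n^{O(1)}e^{-tD}/t=n^{-\omega(1)}\qquad\text{when }|z|\le1-t .
\end{equation}
In particular, for elements of $\mathcal B$ of norm $n^{O(1)}$, evaluation at such $z$ is multiplicative up to an error $n^{-\omega(1)}$.

\subsection{Input 1: a formula that is exact for bounded excess}
Define
\[
 Q=(\Delta\Delta^{(2)})^{3K},\qquad M=\Delta^2(\Delta\Delta^{(2)})^{3K-1},\qquad T=P^2M .
\]
Since $(1+x)^2(1-x)^2=(1-x^2)^2$, the invariants $T$ and $Q$ have the same loop factor. We call it $\ell_*(x)=((1-x)(1-x^2))^{6K}$.

\begin{proposition}[Proved in Section~\ref{sec:expansion}]\label{prop:exact}
There is an admissible invariant $\Psi$ with loop factor $\ell_*$ such that $T-\Psi$ has order at least $K$. The coefficients of $\Psi_G(\theta)$ up to degree $D$ are integers and can be computed in time $O_{d,K}(n^{3K+O(1)})$.
\end{proposition}

\subsection{Input 2: the second moment at complex temperature}
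\begin{lemma}[Proved in Section~\ref{sec:second}]\label{lem:second}
Uniformly for $\theta\in\overline\Omega$, we have $\E|P_G(\theta)|^2=O(n^{3/2})$.
\end{lemma}

\begin{remark}
The overview of \cite{BHLLR} states that the normalized second moment is exponentially large for $\bKS(d+1)<\beta<\bKS(d)$. Their first moment formula gives $\E P_G(\theta)=\Theta(1)$ there, so Lemma~\ref{lem:second} shows that it is in fact polynomially bounded. That statement only motivates their overlap truncation, and their proofs do not use it. We need no such truncation.
\end{remark}

\subsection{Input 3: moments of admissible invariants}
\begin{theorem}[Proved in Section~\ref{sec:invariants}]\label{thm:moments}
Let $f$ be admissible with loop factor $\ell=1+\ell_1x+\ell_2x^2+\cdots$, and put $\lambda=\ell_1^2/2+|\ell_2|$. The following hold uniformly for $j\le D$.
\begin{enumerate}
\item[(a)] If $f$ has order at least $k\ge0$, then $\E([z^j]\tr f)^2=O(D^\lambda(D^3/n)^k)$.
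\item[(b)] If $\ell=1$ and $f$ has order at least $1$, then $\E([z^j]\tr{f^{3k}})^2=O(D/n+(D^3/n)^k)$ for each $k\ge1$.
\item[(c)] The value of $\tr f$ at $z=1-t$ has second moment $O(t^{-\ell_1^2/2-\ell_2})$.
\end{enumerate}
\end{theorem}

We pass from coefficients to norms using $\E\|X\|^2\le(D+1)^2\max_j\E([z^j]X)^2$. Part (b) compensates for this loss, and so allows division.

\begin{corollary}\label{cor:inverse}
Let $f$ be admissible with loop factor $1$ and $f_\emptyset=1$. With probability $1-O(D^3/n)$, we have $\|\tr f^{-1}\|=O(D)$, and $|\tr f(z)-1|\le1/2$ for all $|z|\le1-t$.
\end{corollary}
\begin{proof}
Graphs of excess zero reduce to the empty graph. So $1-f$ has loop factor $1$ and order at least $1$. Put $X=\tr{1-f}$ and $q=3\lceil1/\gamma\rceil$. Theorem~\ref{thm:moments}(b) gives $\E\|X^q\|^2=O(D^3/n)$. Part (a) gives $\E\|X^i\|^2=O(D^2\cdot D^3/n)$ for $1\le i<q$. By Markov's inequality, with probability $1-O(D^3/n)$,
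\[
 \|X^q\|\le4^{-q}\qquad\text{and}\qquad\|X^i\|\le D\quad(0\le i<q).
\]
The first claim follows from $\tr f^{-1}=(1-X^q)^{-1}\sum_{i<q}X^i$. The second follows from \eqref{eq:tail}, which gives $|X(z)|^q\le4^{-q}+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The algorithm returns
\[
 W=\tr\Psi\,\tr M^{-1}\in\mathcal B .
\]
The inverse exists because $\tr M$ has constant term $1$. Computing $M_G(\theta)$, dividing, and substituting $\phi$ are polynomial-time operations on truncated series. So the running time follows from Proposition~\ref{prop:exact}. Each event below fails with probability $O(D^3/n)$.

\emph{Upper bound.} Parseval's identity and Lemma~\ref{lem:second} give $\E\sum_jy_j^2=O(n^{3/2})$. We may therefore assume $\sum_jy_j^2\le n^3$. By Cauchy--Schwarz, $\|\tr P\|^2\le(D+1)n^3$, and $|Y(z)|\le n^{3/2}t^{-1/2}\le n^2$ for $|z|\le1-t$.

\emph{Lower bound.} Let $\Lambda$ be the cycle gas with loop factor $1/(1+x)$, for which $\lambda=3/2$. Theorem~\ref{thm:moments}(a) gives $\E\|\tr\Lambda\|^2=O(D^{7/2})$, so we may assume $\|\tr\Lambda\|\le n^{3/2}$. The invariant $P\Lambda$ has loop factor $1$. By Corollary~\ref{cor:inverse}, the element $V=\tr\Lambda\tr{P\Lambda}^{-1}$ has norm $O(n^{3/2}D)=o(n^2)$. It is the inverse of $\tr P$, so \eqref{eq:tail} gives $Y(z)V(z)=1+o(1)$ uniformly on $|z|\le1-t$. Hence $|Y(z)|\ge n^{-2}$.

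\emph{Approximation.} Let $\Lambda_*$ be the cycle gas with loop factor $1/\ell_*$, which has finite norm because $r<1$. In $\mathcal B$ we have
\[
 \tr P^2-W=\tr P^2\cdot\tr{(T-\Psi)\Lambda_*}\cdot\tr{T\Lambda_*}^{-1}.
\]
Both $(T-\Psi)\Lambda_*$ and $T\Lambda_*$ have loop factor $1$. The first has order at least $K$, so $\E\|\tr{(T-\Psi)\Lambda_*}\|^2=O(D^2n^{-2\gamma K})$. We may assume that this norm is at most $n^{1-\gamma K}$. Corollary~\ref{cor:inverse} applies to the second. Thus
\[
 \|\tr P^2-W\|=O(Dn^3\cdot n^{1-\gamma K}\cdot D)=o(n^{5-\gamma K}).
\]
Finally, \eqref{eq:tail} shows that $Y(z)^2$ differs from the value of its truncation by $n^{-\omega(1)}$. \qed

\section{The determinant expansion}\label{sec:expansion}
We prove Proposition~\ref{prop:exact} by removing one level of excess at a time.

Let $U\subseteq V(H)$, and let $h,h'$ be distinct half-edges at vertices of $U$. Define $R_{H,U}(h,h')$ as the total weight of the walks $h_1,\dots,h_l$ with $h_1=h$ and $\bar h_l=h'$ in which $h_2,\dots,h_l$ lie at vertices outside $U$. Reversing walks shows that it is symmetric in $h,h'$. For an admissible $f$ and $0\le\chi<K$, define
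\begin{equation}\label{eq:op}
 (\mathcal S_\chi f)_H=\sum_{\substack{S\text{ skeleton in }H\\ \exc(S)=\chi}}Q_{H-U(S)}\sum_{m\in\mathbb Z_{\ge1}^S}\big([x^m]f_{J(S)}\big)\prod_{p\in S}R^{(m_p)}_{H,U(S)}(p).
\end{equation}
The term indexed by $m$ has degree at least $|m|$, so this is a well-defined formal series. For $\chi=0$ only the empty skeleton occurs, and $\mathcal S_0f=f_\emptyset Q$.

\begin{lemma}\label{lem:adm}
The invariant $\mathcal S_\chi f$ is admissible with loop factor $\ell_*$.
\end{lemma}
\begin{proof}
Write $U=U(S)$. Setting $x_e=0$ kills the terms in which $S$ uses a half-edge of $e$. It turns the others into the terms for $H-e$. Vertices of degree at most two never belong to $U$. So a walk counted by $R_{H,U}$ avoids pendant edges and isolated loops. If it reaches a degree-two vertex, it passes straight through.

Since $Q$ is admissible, this proves (A1) and (A3). It also proves (A2), provided that $Q_{H-U}$ transforms correctly when a vertex $w$ is suppressed. If no neighbor of $w$ is in $U$, this is (A2) for $Q$. Otherwise $w$ has degree at most one in $H-U$ and may be deleted, while the merged edge is absent from $H'-U$.

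For (A4), let $L=|E(H)|+1$. If $m\ge3$, then $(d-1)r^m\le r$, and so
\[
 \|R^{(m)}_{H,U}(p)\|_r\le\sum_{l\ge1}(d-1)^{l-1}r^{ml}\le\frac{r^m}{1-r}.
\]
For $m\in\{1,2\}$ we use the determinants in $Q$. A walk of length at least three consists of a first edge, a walk in $H-U$, and a last edge. Hence $R_{H,U}(p)$ is a sum of $O(1)$ terms, each of which is a monomial or a monomial times an entry of $(I-B_{H-U})^{-1}$. Cramer's rule and the bound on minors give
\[
 \|\Delta^{(m)}_{H-U}R^{(m)}_{H,U}(p)\|_r\le C^Lr^m\qquad(m=1,2).
\]
By \eqref{eq:kernel}, $|S|<3K$. So each pair $p$ with $m_p\le2$ can be given its own factor $\Delta^{(m_p)}_{H-U}$ from $Q_{H-U}$. The term of \eqref{eq:op} indexed by $S$ therefore has norm at most
\[
 C^L\sum_m\big|[x^m]f_{J(S)}\big|r^{|m|}\le C^L\|f_{J(S)}\|_r .
\]
There are finitely many kernels of excess $\chi$, and at most $(2L)^{6K}$ skeletons in the sum. This proves (A4).
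\end{proof}

\begin{lemma}\label{lem:step}
If $f$ has loop factor $\ell_*$ and order at least $\chi$, then $f-\mathcal S_\chi f$ has order at least $\chi+1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:adm}, it suffices to consider a kernel $H$ with $\exc(H)\le\chi$. Every skeleton $S$ in $H$ satisfies
\[
 2\exc(S)=\sum_{v\in U(S)}(\deg_{J(S)}v-2)\le\sum_{v\in V(H)}(\deg_Hv-2)=2\exc(H).
\]
Equality holds only if $S$ covers every half-edge of $H$. If $\exc(H)<\chi$, the sum \eqref{eq:op} is thus empty, and $f_H=0$ too.

If $\exc(H)=\chi$, then $U(S)=V(H)$ in every term. So $Q_{H-U(S)}=1$, and all walks have length one. Only $S=E(H)$ contributes, and $(\mathcal S_\chi f)_H$ is the sum of the monomials of $f_H$ that contain every variable. There are no other monomials: $\exc(H-e)<\chi$ for each edge $e$, so $f_{H-e}=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Set $f^{[0]}=T$ and $f^{[\chi+1]}=f^{[\chi]}-\mathcal S_\chi f^{[\chi]}$ for $0\le\chi<K$. Let
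\[
 \Psi=\sum_{\chi<K}\mathcal S_\chi f^{[\chi]}=T-f^{[K]} .
\]
By the two lemmas and induction, $f^{[\chi]}$ is admissible with loop factor $\ell_*$ and order at least $\chi$. All its coefficients are integers.

The computation has two stages. First we compute $f^{[\chi]}_J$ up to total degree $D$, for all $\chi<K$ and all kernels $J$ of excess less than $K$. There are $O(1)$ such kernels. Each has fewer than $3K$ edges, and $D\le n^{1/3}$, so a truncated series has $O(n^K)$ coefficients. The walk sums are found by recursion on the length. Formula \eqref{eq:op} has $O(n^K)$ terms with $|m|\le D$, and each is a product of $O(1)$ series. This stage takes $O(n^{3K})$ arithmetic operations.

Then we evaluate \eqref{eq:op} on $G$, with all variables equal to $\theta$, modulo $\theta^{D+1}$. There are $O(n^{2K})$ skeletons by \eqref{eq:kernel}, and $O(n^K)$ vectors $m$ for each. Every term is a product of determinants and walk sums for matrices of size at most $N$, and costs $O_{d,K}(n^{O(1)})$. In both stages the integers have $O_{d,K}(n^{O(1)})$ bits, with an absolute exponent.
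\end{proof}

\section{Moment estimates for complex temperature}\label{sec:moments}
\subsection{Second moment: Proof of Lemma~\ref{lem:second}}\label{sec:second}
Let $g=(g_0,g_1,g_2,g_3)$ be a standard Gaussian vector, and let $\sigma,\tau$ be independent uniform signs. Put
\[
 L(\sigma,\tau)=g_0+\sqrt\theta\,g_1\sigma+\sqrt{\bar\theta}\,g_2\tau+|\theta|g_3\sigma\tau .
\]
For any choice of square roots, $\E_g[L(\sigma,\tau)L(\sigma',\tau')]=(1+\theta\sigma\sigma')(1+\bar\theta\tau\tau')$. Wick's formula writes the expectation of a product of $N$ such forms as a sum over perfect matchings. With \eqref{eq:P}, it gives
\begin{equation}\label{eq:wick}
 \E|P_G(\theta)|^2=\frac{\E_g\big[(\E_{\sigma,\tau}L^d)^n\big]}{(N-1)!!}.
\end{equation}
We will compare this with
\begin{equation}\label{eq:chi}
 \frac{\E|g|^N}{(N-1)!!}=\sqrt\pi\,\frac{\Gamma(N/2+2)}{\Gamma(N/2+1/2)}=O(n^{3/2}).
\end{equation}
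Write $\|\cdot\|_{L^d}$ for the norm over $\sigma,\tau$. Bonami's $(2,d)$-hypercontractive inequality \cite{Bon70} states, for two signs and real $a_i$, that
\begin{equation}\label{eq:bonami}
 \|a_0+ra_1\sigma+ra_2\tau+r^2a_3\sigma\tau\|_{L^d}^2\le a_0^2+a_1^2+a_2^2+a_3^2 .
\end{equation}

Suppose first that $|\theta|\le r^2$. Then $|P_G(\theta)|\le P_G(r^2)$. At $\theta=r^2$, inequality \eqref{eq:bonami} gives $\|L\|_{L^d}\le|g|$, so \eqref{eq:wick} is at most \eqref{eq:chi}.

Otherwise write $\theta=-\rho e^{i\psi}$ with $r^2<\rho\le r$. Membership in $\overline\Omega$ says that $(r-r^3/10)\rho\cos\psi\ge\rho^2-r^4/10$. Therefore
\begin{equation}\label{eq:cos}
 \cos\psi\ge0.9\,\rho/r\ge2^{1-2/d}\rho .
\end{equation}
The last step uses $2^{1-2/d}r\le0.9$. This is checked directly for $d=3,4,5$, and follows from $2/\sqrt5<0.9$ for $d\ge6$. We may thus take $|\psi|<\pi/2$. Comparing moments shows that every polynomial $p$ satisfies
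\[
 \E\,p(e^{\pm i\psi/2}g_1)=\frac{e^{\mp i\psi/2}}{\sqrt{2\pi}}\int_\R p(y)\exp\big(-e^{\mp i\psi}y^2/2\big)\,dy .
\]
Apply this to $g_1$ and $g_2$ in \eqref{eq:wick}, take absolute values, and rescale both variables by $\sqrt{\cos\psi}$. The result is
\[
 \E|P_G(\theta)|^2\le\frac{\E_g\|L'\|_{L^d}^N}{(N-1)!!\,\cos\psi},\qquad
 L'=g_0+\rho g_3\sigma\tau+i\sqrt{\frac{\rho}{\cos\psi}}\,(g_1\sigma+g_2\tau).
\]
Now $\|g_0+\rho g_3\sigma\tau\|_{L^d}^2\le g_0^2+g_3^2$, by \eqref{eq:bonami} for the single sign $\sigma\tau$. Also
\[
 \|g_1\sigma+g_2\tau\|_{L^d}^2=\Big(\frac{|g_1+g_2|^d+|g_1-g_2|^d}2\Big)^{2/d}\le2^{1-2/d}(g_1^2+g_2^2).
\]
Apply the triangle inequality in $L^{d/2}$ to $|L'|^2=(\operatorname{Re}L')^2+(\operatorname{Im}L')^2$. With \eqref{eq:cos}, it gives $\|L'\|_{L^d}\le|g|$. Since $\cos\psi\ge0.9r$, the lemma follows from \eqref{eq:chi}. \qed

\subsection{Admissible invariants: Proof of Theorem~\ref{thm:moments}}\label{sec:invariants}
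Write $a_j=[z^j]\tr f$, $\theta=\phi(z)$ and $\theta'=\phi(w)$. For $i,j\le D$ we have
\[
 \E[a_ia_j]=[z^iw^j]\,\E[f_G(\theta)f_G(\theta')].
\]

\paragraph{Step 1: a sum over skeletons.}
Group the monomials $x^mx'^{m'}$ of $f_G(x)f_G(x')$ by their support $F=\{e:m_e+m'_e\ge1\}$. Only supports with $|F|\le2D$ matter. By (A1), the contribution of $F$ depends only on the graph formed by $F$. It vanishes if that graph has a vertex of degree one.

Every other $F$ is a subdivision of a kernel together with some disjoint cycles. It determines a skeleton $S$, whose pairs are the end half-edges of the paths between vertices of degree at least three. Put $v=|U(S)|$ and $b=|S|$. Let the paths have lengths $l_p\ge1$ for $p\in S$, and let there be $n_k$ cycle components of length $k$. By (A2) and (A3), the contribution of $F$ is
\[
 \sum_{m,m'}c_mc_{m'}\prod_{p\in S}\big(\theta^{m_p}\theta'^{m'_p}\big)^{l_p}\cdot\prod_k\big(\ell(\theta^k)\ell(\theta'^k)-1\big)^{n_k},\qquad c_m=[x^m]f_{J(S)} .
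\]
Here and below, the sum is over $m,m'$ for which every \emph{multiplicity} $m_p+m'_p$ is positive.

The number of degree-two vertices of $F$ is $s=\sum_p(l_p-1)+\sum_kkn_k$. Given $S$ and the lengths, the number of choices for $F$ as a partial matching of half-edges is
\[
 (d(d-1))^s\prod_{i=0}^{s-1}(n-v-i)\cdot\prod_k\frac1{(2k)^{n_k}n_k!}.
\]
Each is present with probability $\prod_{i=1}^{b+s}(N-2i+1)^{-1}$. So the expected number present is $N^{-b}(d-1)^s\eta(s)\prod_k((2k)^{n_k}n_k!)^{-1}$, where
\[
 \eta(s)=\prod_{i=0}^{s-1}\frac{n-v-i}{n}\prod_{i=1}^{b+s}\frac N{N-2i+1}.
\]
Let a variable $u$ record $s$, and let $\mathcal L_S$ be the linear functional with $\mathcal L_S(u^s)=\eta(s)$. Put $\zeta_{a,a'}=(d-1)u\theta^a\theta'^{a'}$. Summing over all lengths gives the exact identity
\begin{equation}\label{eq:exact}
 \E[a_ia_j]=\sum_{S:\,|S|\le2D}N^{-|S|}\,\mathcal L_S\big([z^iw^j]\mathcal A_S\big),
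\end{equation}
where $S$ ranges over skeletons on the $N$ half-edges, and
\begin{align*}
 \mathcal A_S&=\Xi\sum_{m,m'}c_mc_{m'}\prod_{p\in S}\frac{\theta^{m_p}\theta'^{m'_p}}{1-\zeta_{m_p,m'_p}},\\
 \Xi&=\exp\Big(\sum_{k\ge1}\frac{((d-1)u)^k}{2k}\big(\ell(\theta^k)\ell(\theta'^k)-1\big)\Big)=\prod_{(a,a')\ne(0,0)}(1-\zeta_{a,a'})^{-\ell_a\ell_{a'}/2}.
\end{align*}
Here $\ell_0=1$. For bounded $u$, all these sums converge absolutely near $z=w=0$. Each power of $u$ comes with at least one factor $\theta$ or $\theta'$. Hence $[z^iw^j]\mathcal A_S$ is a polynomial in $u$ of degree at most $2D$. The next lemma removes the weights $\eta(s)$ without losing the cancellation between different lengths.

\begin{lemma}[Proved in Appendix~\ref{app}]\label{lem:weights}
If $|S|\le2D$ and $q$ is a polynomial of degree at most $2D$, then $|\mathcal L_S(q)|\le2\max_{|u-1|\le r/(8D)}|q(u)|$ for large $n$.
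\end{lemma}

\paragraph{Step 2: one skeleton.}
Let $\chi=\exc(S)\le2D$, and put $\xi=\max(\chi,1)/(4D)\le1/2$. Consider the region
\[
 |z|,|w|\le1-\xi,\qquad|u-1|\le r\xi/2 .
\]
There $\theta,\theta'\in\Omega$ and $|\theta|,|\theta'|\le r(1-\xi)$. Using $(d-1)r^2=1$, we obtain
\begin{equation}\label{eq:zeta}
\begin{aligned}
 \operatorname{Re}\zeta_{a,a'}&\le r/10+\xi/2\le1/2&&\text{if }a+a'=1,\\
 |\zeta_{a,a'}|&\le(1+\xi)(1-\xi)^2r^{a+a'-2}\le(1-\xi)r^{a+a'-2}&&\text{if }a+a'\ge2 .
\end{aligned}
\end{equation}
So $|1-\zeta_{a,a'}|^{-1}$ is at most $1/\xi$ if $a+a'=2$, and at most $4$ otherwise.

In the product formula for $\Xi$, the two factors with $a+a'=1$ are bounded. The three factors with $a+a'=2$ contribute at most $\xi^{-\lambda}$. The logarithms of the remaining factors have absolute sum $O(\|\ell\|_r^2)$. Moreover, (A4) and \eqref{eq:kernel} give $\sum|c_mc_{m'}|r^{|m|+|m'|}\le C^{\chi+1}$. Thus $\mathcal A_S$ extends analytically to the region, with
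\begin{equation}\label{eq:A}
 |\mathcal A_S|\le C^{\chi+1}D^\lambda\xi^{-\nu}.
\end{equation}
Here $\nu\le3\chi$ is the largest number of pairs of multiplicity exactly two in a nonzero term.

Cauchy's estimate for $[z^iw^j]$ costs a factor $(1-\xi)^{-2D}\le e^{4\xi D}\le e^{\chi+1}$. By Lemma~\ref{lem:weights}, the bound \eqref{eq:A} therefore also holds for $|\mathcal L_S([z^iw^j]\mathcal A_S)|$, with a larger $C$.

\paragraph{Step 3: proof of (a).}
A skeleton of excess $\chi\ge1$ has $v\le2\chi$ vertices and $b=v+\chi$ pairs. Using $(2b-1)!!\le2^bb!$ and $b!/v!\le(3\chi)^\chi$, we get
\begin{equation}\label{eq:count}
 \sum_{S:\,\exc(S)=\chi}N^{-|S|}\le\sum_{v\le2\chi}\binom nv2^{dv}(2b-1)!!\,N^{-b}\le\Big(\frac{C\chi}n\Big)^\chi .
\end{equation}
So these skeletons contribute to \eqref{eq:exact} at most
\begin{equation}\label{eq:level}
 D^\lambda\Big(\frac{C\chi}n\Big)^\chi\Big(\frac{4D}\chi\Big)^{3\chi}\le D^\lambda\Big(\frac{C'D^3}n\Big)^\chi .
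\end{equation}
The empty skeleton contributes $O(D^\lambda)$. If $f$ has order at least $k$, then $\mathcal A_S=0$ for $\chi<k$. Since $D^3/n\to0$, summing over $\chi\ge k$ proves (a).

\paragraph{Step 4: proof of (b).}
Apply Steps 1--3 to $f^{3k}$, for which $\lambda=0$. The empty skeleton contributes zero. Skeletons with $\chi\ge k$ contribute $O((D^3/n)^k)$.

Let $1\le\chi<k$, so that $b<3k$. Every monomial of $f_{J(S)}(x)^{3k}f_{J(S)}(x')^{3k}$ is a product of $6k$ monomials of $f_{J(S)}$. By (A1), the support of each has positive excess, and so has at least two edges. Suppose at most one edge of $J(S)$ had multiplicity three or more. Each of the $6k$ monomials would then use an edge of multiplicity at most two. This would give $6k\le2b$, which is false.

Hence $\nu\le b-2\le3\chi-2$. By \eqref{eq:A} and \eqref{eq:count}, these skeletons contribute $O(D^{3\chi-2}n^{-\chi})=O(D/n)$.

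\paragraph{Step 5: proof of (c).}
Put $\mu=\ell_1^2/2+\ell_2$. Multiply \eqref{eq:exact} by $(1-t)^{i+j}$ and sum over $i,j\le D$. By \eqref{eq:level} and \eqref{eq:D}, there is a constant $k$ such that skeletons with $\chi\ge k$ contribute at most $n^{-\lambda}\le t^{-\mu}$.

For $\chi<k$ we have $\xi=O(1/D)=o(t)$. By \eqref{eq:A}, $|[z^iw^j]\mathcal A_S|\le n^{O(1)}(1-\xi)^{-i-j}$ for all $i,j\ge0$. Hence, uniformly for $|u-1|\le r/(8D)$,
\[
 \sum_{i,j\le D}(1-t)^{i+j}[z^iw^j]\mathcal A_S=\mathcal A_S\big|_{z=w=1-t}+n^{-\omega(1)} .
\]
At $z=w=1-t$, formula \eqref{eq:phi} gives $1-(d-1)\theta^2=\Theta(t)$. Since $|u-1|=o(t)$, we have $|1-\zeta_{a,a'}|=\Theta(t)$ whenever $a+a'=2$. The estimates of Step 2 now give $|\Xi|=O(t^{-\mu})$ and $|\mathcal A_S|=O(t^{-\mu-3\chi})$. By Lemma~\ref{lem:weights} and \eqref{eq:count}, the total is $O(t^{-\mu}\sum_{\chi<k}(nt^3)^{-\chi})=O(t^{-\mu})$. \qed

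\section{Zeros near the threshold}\label{sec:zeros}
To prove Theorem~\ref{thm:zeros}(b), we show that $\log Y$ varies too quickly near $z=1$ to be analytic in a disk much larger than $n^{-1/3}$.

\begin{lemma}\label{lem:size}
Fix $0<\gamma<1/3$ and let $t=n^{-1/3+\gamma}$. Then $\log Y(1-t)/\log t\to1/4$ in probability.
\end{lemma}
\begin{proof}
Fix an integer $m\ge1$. Let $\Lambda_\pm$ be the cycle gases with loop factors $(1+x)^{\pm1/m}$, and let $L_\pm$ be the value of $\tr{\Lambda_\pm}$ at $1-t$. For the loop factor $(1+x)^\alpha$ we have $\ell_1^2/2+\ell_2=\alpha^2-\alpha/2$. By Theorem~\ref{thm:moments}(c) and Markov's inequality, with high probability
\[
 |L_\pm|^m\le(\log n)^m\,t^{\pm1/4-1/(2m)} .
\]
The invariants $\Lambda_+\Lambda_-$ and $P\Lambda_-^m$ have loop factor $1$, so Corollary~\ref{cor:inverse} applies to both. With high probability, $\|\tr{\Lambda_\pm}\|$ and $\sum_jy_j^2$ are at most $n^{O(1)}$, by Theorems~\ref{thm:moments}(a) and~\ref{thm:main}. Thus \eqref{eq:tail} gives $|L_+L_-|=\Theta(1)$ and $Y(1-t)|L_-|^m=\Theta(1)$. Therefore
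\[
 c(\log n)^{-m}\,t^{1/4+1/(2m)}\le Y(1-t)\le C(\log n)^m\,t^{1/4-1/(2m)}
\]
for constants $c,C>0$. Since $m$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}(b)]
Set $t_1=n^{-1/3+\gamma/8}$, $t_2=n^{-1/3+\gamma/4}$ and $\rho=n^{-1/3+\gamma/2}$. Apply Theorem~\ref{thm:main} with $t_1$ and $\gamma/8$ in place of $t$ and $\gamma$, and apply Lemma~\ref{lem:size} to $t_1$ and $t_2$. With high probability, $|\log Y|\le2\log n$ on the interval $I=[1-\rho/4,\,1-t_1]$, and
\begin{equation}\label{eq:jump}
 \log Y(1-t_2)-\log Y(1-t_1)\ge(\gamma/64)\log n .
\end{equation}

Suppose that on this event $Y$ has no zero in $|z-1|\le\rho$. Then $\log Y$ has an analytic branch there that is real on the real axis. By \eqref{eq:P}, $|Y|\le2^{N/2}$ on this disk, and $Y(1)\ge(1-r)^{N/2}$. The Borel--Carath\'eodory inequality bounds the $k$th Taylor coefficient of $\log Y$ at $1$ by $Cn\rho^{-k}$. So its Taylor polynomial $q$ of degree $\lceil2\log n\rceil$ approximates it within $1/n$ on $I$.

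In particular, $|q|\le3\log n$ on $I$. Markov's inequality for polynomials states that $\max_I|q'|\le2(\deg q)^2|I|^{-1}\max_I|q|$, which is $O(\rho^{-1}\log^3n)$. The left side of \eqref{eq:jump} is thus at most $O(t_2\rho^{-1}\log^3n)+2/n=o(1)$, a contradiction.

Hence $Y$ has a zero $z_0$ with $|z_0-1|\le\rho$. Then $\beta_0=-2\arctanh\phi(z_0)$ is a zero of $Z_G$, and $|\beta_0-\bKS|=O(\rho)=o(n^{-1/3+\gamma})$.
\end{proof}

\appendix
\section{A Technical Lemma}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Recall that $v\le b\le2D$. Let $\nabla$ be the forward difference operator. Newton's formula $\eta(s)=\sum_k\binom sk\nabla^k\eta(0)$ gives
\begin{equation}\label{eq:newton}
 \mathcal L_S(q)=\sum_{k=0}^{2D}\nabla^k\eta(0)\,\frac{q^{(k)}(1)}{k!},
\end{equation}
where $q^{(k)}$ denotes the $k$th derivative. We have $\eta(0)=\exp(O(D^2/n))=1+o(1)$. With $a=(N+1)/2-b$, the formula
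\[
 \eta(s)=\eta(0)\,\frac{\Gamma(n-v+1)}{n^s\,\Gamma(n-v+1-s)}\cdot\frac{(N/2)^s\,\Gamma(a-s)}{\Gamma(a)}
\]
extends $\eta$ analytically to $|s|\le n/4$. Since $\Gamma'(x)/\Gamma(x)=\log x+O(1/|x|)$ for $\operatorname{Re}x\ge1$, we have $\eta'(s)/\eta(s)=O((|s|+D)/n)$ there.

Let $1\le k\le2D$. On the circle $|s|=2\sqrt{kn}$, this gives $|\eta(s)|\le e^{Ck}$. On the same circle, $|s-j|\ge\sqrt{kn}$ for $0\le j\le k$. By the residue theorem,
\[
 |\nabla^k\eta(0)|=\left|\frac{k!}{2\pi i}\oint\frac{\eta(s)\,ds}{s(s-1)\cdots(s-k)}\right|\le\frac{2\,k!\,e^{Ck}}{(kn)^{k/2}}\le\Big(\frac{C'D}n\Big)^{k/2}.
\]
Let $q_*$ be the maximum in the statement of the lemma. Cauchy's estimate gives $|q^{(k)}(1)|/k!\le q_*(8D/r)^k$. Substituting in \eqref{eq:newton} and using \eqref{eq:D},
\[
 |\mathcal L_S(q)|\le q_*\Big(1+o(1)+\sum_{k\ge1}(C''D^3/n)^{k/2}\Big)=(1+o(1))\,q_* .\qedhere
\]
\end{proof}

\end{document}
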